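\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{A Short Proof for Incremental UTVPI Satisfiability and Implication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Unit two-variable-per-inequality (UTVPI) constraints over the integers can be
solved by shortest path methods. When one constraint is added to a satisfiable
system of $m$ constraints on $n$ variables, an incremental algorithm of Schutt
and Stuckey decides satisfiability, and the implication of $p$ constraints not
previously implied, in $\cO(n\log n+m+p)$ time and $\cO(n+m+p)$ space, with
arithmetic at unit cost. We give a short, self-contained proof of their
theorem. In place of the theory of tightened transitive closure it uses one
explicit counterexample to each false implication: the median of a known
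solution, a distance function, and the mirror image of that function.
\end{abstract}

\section{Introduction}

A UTVPI constraint is an inequality $ax+by\le d$ over integer variables, with
coefficients $a,b\in\{-1,0,1\}$ and an integer bound $d$. A system of such
constraints is represented by a weighted graph with one vertex for each signed
variable. Adding up constraints along a path gives a valid consequence, and so
does rounding $2x\le d$ to $x\le\lfloor d/2\rfloor$. The difficulty in
justifying a graph algorithm is the converse. When its tests fail to show that
a constraint is implied, we need an \emph{integer} solution that violates the
constraint.

A graph criterion for integer satisfiability goes back to
Schrijver~\cite{Schrijver}. Jaffar et~al.~\cite{JMSY} showed that transitivity
and rounding refute every unsatisfiable system, and Lahiri and
Musuvathi~\cite{LM} gave an $\cO(nm)$ satisfiability test for $m$ constraints
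on $n$ variables. Schutt and Stuckey~\cite{SS} introduced the incremental
algorithm \textsc{ScSt}. It adds one constraint to a satisfiable system, and
checks both satisfiability and $p$ pending implications, in
$\cO(n\log n+m+p)$ time and $\cO(n+m+p)$ space. Their correctness proof starts
from the theorem of Jaffar et~al.\ and its extension to implication, and uses
four lemmas to translate the closure of the system into graph distances.

The same question arises for the octagon abstract domain~\cite{Mine}. Bagnara,
Hill and Zaffanella~\cite{BHZ} express the tight closure in terms of shortest
paths. They analyse single inference steps and take a minimal counterexample,
and for satisfiability they invoke a lemma of~\cite{LM}. The simplest treatment
we know is that of Chawdhary, Robbins and King~\cite{CRK}, who verify by direct
algebra that the resulting matrix of bounds is tightly closed. To conclude that
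it decides implication, one still needs the separate theorem that the bounds in
a tightly closed matrix are exact for integer solutions (see~\cite{Mine}
and~\cite[Sect.~3.5]{Jourdan}).

In this paper we prove the theorem of Schutt and Stuckey, for their algorithm
and with their bounds, without either of these two stages. Implication is only
tested for satisfiable systems, so we may start from a solution, and a single
formula moves it to the required counterexample. The satisfiability test then
follows from the implication test, because the negation of a UTVPI constraint
is again a UTVPI constraint. No closure is defined and no variable is
eliminated.

The formula is the rounding step used by Hochbaum, Megiddo, Naor and
Tamir~\cite{HMNT} in an approximation algorithm. Our contribution is to apply
it to the distances from two suitably weighted sources, and so to obtain the
known criteria in a few lines. We prove the rounding step as well. The only
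result we take on trust is Dijkstra's algorithm with Fibonacci heaps~\cite{FT}:
on $N$ vertices and $M$ edges of non-negative weight, it finds all distances
from one source in $\cO(N\log N+M)$ time and $\cO(N+M)$ space.

\section{Preliminaries}

As in~\cite{SS}, a number occupies unit space and an arithmetic operation takes
unit time. All constraint systems are finite and are over the same $n\ge1$
variables.

\subsection{Difference constraints}

Let $G=(V,E)$ be a directed graph with integer weights. We read an edge
$(u,v,d)$, from $u$ to $v$ with weight $d$, as the constraint $v-u\le d$.
Paths may be empty and may repeat vertices, and a cycle is a closed path. If
$G$ has no negative cycle, $\delta(u,v)$ denotes the least weight of a path
from $u$ to $v$, or $+\infty$ if there is none. In particular $\delta(u,u)=0$.

A \emph{potential} is a function $f:V\to\mathbb{R}\cup\{\pm\infty\}$ such that
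\[
   f(v)\le f(u)+d \qquad\text{for all } (u,v,d)\in E .
\]
Each $\delta(s,\cdot)$ is a potential. Potentials are preserved by adding a
finite constant and by pointwise minimum and maximum.

A potential $\pi$ with finite values is called \emph{valid}. Given one, the
weights $\pi(u)+d-\pi(v)$ are non-negative, and passing to them changes the
weight of every path from $s$ to $t$ by $\pi(s)-\pi(t)$. Hence $G$ has no
negative cycle, and one run of Dijkstra's algorithm computes $\delta(s,\cdot)$
or, on the reversed graph, $\delta(\cdot,s)$.

Inserting an edge is also standard. The next lemma is the specification of the
procedure of Cotton and Maler~\cite{CM}, after Frigioni et~al.~\cite{FMN},
which is called \textsc{IncConDiff} in~\cite{SS}.

\begin{lemma}[\cite{CM,FMN}]\label{lem:insert}
Given $G$, a valid potential $\pi$ and a new edge $(u,v,d)$, we can either
detect a negative cycle in the enlarged graph or find a valid potential for it,
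in $\cO(|V|\log|V|+|E|)$ time and linear space.
\end{lemma}

\begin{proof}
Compute $\delta(v,\cdot)$ in $G$. If $d+\delta(v,u)<0$, the new edge closes a
negative cycle. Otherwise
$\pi'=\min\{\pi,\ \pi(u)+d+\delta(v,\cdot)\}$ is a valid potential for $G$, and
$\pi'(v)\le\pi(u)+d=\pi'(u)+d$. \qed
\end{proof}

\subsection{UTVPI constraints}

We use the usual doubling of variables~\cite{HMNT,LM,Mine}. Let $V$ contain
vertices $x^+$ and $x^-$, standing for $x$ and $-x$, for each variable $x$.
Write $-x^+=x^-$ and $-x^-=x^+$. Every UTVPI constraint $c$ can be written as
\[
   v-u\le d \qquad (u,v\in V,\ d\in\mathbb{Z}).
\]
For instance, $x+y\le k$ becomes $x^+-y^-\le k$, the bound $x\le k$ becomes
$x^+-x^-\le 2k$, and $0\le k$ becomes $x^+-x^+\le k$. We associate with $c$ the
edges
\[
   E(c)=\{(u,v,d),\ (-v,-u,d)\},
\]
which we call \emph{mirrors} of each other. They coincide if $v=-u$. The
\emph{constraint graph} $G_\phi$ of a system $\phi$ has the edges $E(c)$ for
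all $c\in\phi$.

A \emph{solution} of $\phi$ is then the same as a potential
$\sigma:V\to\mathbb{Z}$ of $G_\phi$ with $\sigma(-v)=-\sigma(v)$ for all $v$.
Satisfiability and implication ($\models$) always refer to these integer
solutions. Since a solution is a valid potential, a negative cycle makes $\phi$
unsatisfiable.

Suppose that $G_\phi$ has no negative cycle. Mirroring the edges of a path
gives $\delta(u,v)=\delta(-v,-u)$. The \emph{bounds function} of~\cite{SS} is
\[
   \rho(u)=\left\lfloor \delta(u,-u)/2\right\rfloor
   \in\mathbb{Z}\cup\{+\infty\}.
\]
For a solution $\sigma$, summing along a path gives
$\sigma(v)-\sigma(u)\le\delta(u,v)$. Taking $v=-u$ and rounding gives
$-\sigma(u)\le\rho(u)$. Therefore
\begin{equation}\label{eq:sound}
   \sigma(v)-\sigma(u)\le\min\{\delta(u,v),\ \rho(u)+\rho(-v)\}
   \qquad\text{for all } u,v\in V .
\end{equation}

\section{Hochbaum, Megiddo, Naor and Tamir's Rounding}

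If $f$ is a potential of $G_\phi$, then so is its \emph{mirror}
\[
   f^*(v)=-f(-v),
\]
since the inequality for $f^*$ on an edge is the inequality for $f$ on the
mirror edge. For finite integer $f$, the average $(f+f^*)/2$ has the symmetry
required of a solution, but it need not be integral. The remedy
of~\cite{HMNT} is to move a known solution, coordinate by coordinate, to the
nearest value between $f$ and $f^*$. We write this with the median
\[
   \med(a,b,c)=\max\{\min\{a,b\},\ \min\{a,c\},\ \min\{b,c\}\},
\]
which is well known to preserve two-variable inequalities (see
e.g.~\cite{KMYY}).

\begin{lemma}[after \cite{HMNT}]\label{lem:median}
Let $\sigma$ be a solution of $\phi$, and let
$f:V\to\mathbb{Z}\cup\{+\infty\}$ be a potential of $G_\phi$. Then the
pointwise median $\tau=\med(\sigma,f,f^*)$ is a solution of $\phi$.
\end{lemma}

\begin{proof}
As a maximum of minima of potentials, $\tau$ is a potential. Among
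$\sigma(v)$, $f(v)$ and $f^*(v)$, only the second can be $+\infty$ and only the
third can be $-\infty$, so their median is an integer. The three values at $-v$
are $-\sigma(v)$, $-f^*(v)$ and $-f(v)$, so $\tau(-v)=-\tau(v)$. \qed
\end{proof}

\section{UTVPI Implication and Satisfaction}

If $f$ and $f^*$ obey the same upper bound at a vertex, then so does the
median, whatever the value of $\sigma$. To violate a constraint we need to
arrange this at just two vertices. This proves the implication criterion
of~\cite{BHZ,SS}.

\begin{theorem}\label{thm:imp}
Let $\phi$ be a satisfiable UTVPI system, $u,v\in V$ and $d\in\mathbb{Z}$. Then
$\phi\models v-u\le d$ iff $\delta(u,v)\le d$ or $\rho(u)+\rho(-v)\le d$.
\end{theorem}

\begin{proof}
Either condition suffices by~\eqref{eq:sound}. Suppose that both fail. Since
$\rho(u)+\rho(-v)\ge d+1$, we can choose integers $a\le\rho(u)$ and
$b\le\rho(-v)$ with $a+b=d+1$. Then
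\[
   \delta(u,-u)\ge 2a,\qquad
   \delta(-v,v)\ge 2b,\qquad
   \delta(u,v)=\delta(-v,-u)\ge a+b .
\]
Consider the potential
\[
   f=\min\{\delta(u,\cdot)-a,\ \ \delta(-v,\cdot)-b\}.
\]
The empty paths give $f(u)\le -a$ and $f(-v)\le -b$. The inequalities above
give $f(-u)\ge a$ and $f(v)\ge b$, that is, $f^*(u)\le -a$ and
$f^*(-v)\le -b$.

Take any solution $\sigma$. By Lemma~\ref{lem:median},
$\tau=\med(\sigma,f,f^*)$ is a solution, and it has $\tau(u)\le -a$ and
$\tau(-v)\le -b$. Hence $\tau(v)-\tau(u)\ge a+b>d$. \qed
\end{proof}

The proof allows $v=u$ and $v=-u$, as well as infinite distances, so
single-variable constraints and unbounded variables need no separate treatment.

\begin{example}
Take the running example of~\cite{SS},
$\phi=\{x-y\le2,\ x+y\le-1,\ -x-z\le-4\}$, with $u=z^+$ and $v=x^+$. Here
$\delta(z^+,x^+)=-3$, $\rho(z^+)=-4$ and $\rho(x^-)=0$, so $\phi$ implies
$x-z\le-4$ but not $x-z\le-5$. For the latter we take $a=-4$ and $b=0$. On
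$(x^+,y^+,z^+)$ we get $f=(1,-1,4)$ and $f^*=(0,-2,3)$. Starting from the
solution $\sigma=(-3,0,9)$, the median is $\tau=(0,-1,4)$, a solution with
$x-z=-4$.
\end{example}

The satisfiability criterion follows by negating one constraint.

\begin{theorem}\label{thm:sat}
Let $\psi$ be a UTVPI system whose graph has no negative cycle, and let $\rho$
be its bounds function. Then $\psi$ is unsatisfiable iff $\rho(u)+\rho(-u)<0$
for some $u\in V$.
\end{theorem}

\begin{proof}
If $\psi$ has a solution, then~\eqref{eq:sound} with $v=u$ gives
$\rho(u)+\rho(-u)\ge0$ for all $u$.

Otherwise let $\phi$ be a maximal satisfiable subset of $\psi$, and let
$v-u\le d$ be a constraint in $\psi\setminus\phi$. Then
$\phi\models u-v\le-d-1$. By Theorem~\ref{thm:imp},
\[
   d+\delta(v,u)<0 \qquad\text{or}\qquad d+\rho(v)+\rho(-u)<0
\]
holds in $G_\phi$, and hence also in $G_\psi$, where distances are no larger.
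The first alternative would give a negative cycle in $G_\psi$, so the second
holds. The path $u\to v\rightsquigarrow -v\to -u$ in $G_\psi$ has weight
$2d+\delta(v,-v)$. Thus $\rho(u)\le d+\rho(v)$, and $\rho(u)+\rho(-u)<0$. \qed
\end{proof}

\section{The Incremental Algorithm}

We now state \textsc{ScSt}~\cite{SS} in our notation. Its input consists of the
graph $G_\phi$ of a satisfiable system $\phi$ of $m$ constraints, a valid
potential $\pi$, the bounds function $\rho$, a set $P$ of $p$ constraints none
of which is implied by $\phi$, and a new constraint $c$. For the empty system
one starts with $\pi=0$ and $\rho=+\infty$.

\medskip
\noindent\textbf{Algorithm} \textsc{ScSt}.
\begin{enumerate}
\item Insert the edges of $E(c)$ one at a time by Lemma~\ref{lem:insert}. If a
   negative cycle appears, return UNSAT. Otherwise let $G'$ be the new graph,
   $\pi'$ its valid potential, and $\delta'$ its distance function.
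\item Pick $(u,v,d)\in E(c)$, and compute $\delta'(\cdot,u)$ and
   $\delta'(v,\cdot)$ using $\pi'$. Below we abbreviate
   \[
      D(s,t)=\delta'(s,u)+d+\delta'(v,t).
   \]
\item For each $s\in V$, set
   $\rho'(s)=\min\{\rho(s),\ \lfloor D(s,-s)/2\rfloor\}$.
\item If $\rho'(s)+\rho'(-s)<0$ for some $s\in V$, return UNSAT.
\item For each $c'\in P$, pick $(s,t,e)\in E(c')$, and put $c'$ in $P'$ iff
   \[
      \min\{D(s,t),\ D(-t,-s),\ \rho'(s)+\rho'(-t)\}>e .
   \]
   Return $(G',\pi',\rho',P')$.
\end{enumerate}

\begin{theorem}[Schutt and Stuckey~\cite{SS}]\label{thm:main}
On the input described above, \textsc{ScSt} returns UNSAT iff $\phi\cup\{c\}$
has no integer solution. Otherwise it returns the constraint graph of
$\phi\cup\{c\}$, a valid potential for it, its bounds function, and the set of
constraints in $P$ that $\phi\cup\{c\}$ does not imply. It takes
$\cO(n\log n+m+p)$ time and $\cO(n+m+p)$ space.
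\end{theorem}

\begin{proof}
If Step~1 finds a negative cycle, then UNSAT is correct. Otherwise
$G'=G_{\phi\cup\{c\}}$ and $\pi'$ is valid for it. With $\delta$ denoting
distance in $G_\phi$, we have
\begin{equation}\label{eq:update}
   \delta'(s,t)=\min\{\delta(s,t),\ D(s,t),\ D(-t,-s)\}.
\end{equation}
Indeed, $D(s,t)$ is the least weight of a path from $s$ to $t$ in $G'$ through
$(u,v,d)$. By mirroring, $D(-t,-s)$ is the least weight of one through
$(-v,-u,d)$. A path using neither edge lies in $G_\phi$.

For $t=-s$ the last two terms of~\eqref{eq:update} coincide, so Step~3 computes
the bounds function of $G'$. Step~4 therefore decides satisfiability, by
Theorem~\ref{thm:sat}.

In Step~5 we have $\delta(s,t)>e$, by~\eqref{eq:sound} and
$\phi\not\models c'$. By~\eqref{eq:update}, the test thus says exactly that
$\delta'(s,t)>e$ and $\rho'(s)+\rho'(-t)>e$. Since $\phi\cup\{c\}$ is now known
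to be satisfiable, Theorem~\ref{thm:imp} makes this equivalent to
$\phi\cup\{c\}\not\models c'$.

Steps~1 and~2 make at most four runs of Dijkstra's algorithm on $2n$ vertices
and at most $2m+2$ edges. Each value of $D$ is then evaluated in constant time
when needed, so Steps~3--5 take $\cO(n+p)$ time. We store only the graph, the
sets $P$ and $P'$, and $\cO(n)$ further numbers. \qed
\end{proof}

\section{Conclusion}

The correctness of \textsc{ScSt} over the integers comes down to one median of
three potentials. The remaining steps are elementary facts about shortest
paths.

The proof also shows how to maintain an integer solution. Suppose that we hold
$G_\phi$ and a solution $\sigma$ of $\phi$, and that $v-u\le d$ is to be added.
Using $\sigma$ as the valid potential, run Dijkstra's algorithm in $G_\phi$
from $v$ and from $-u$. This supplies everything needed to apply
Theorem~\ref{thm:imp} and its proof to the negated constraint $u-v\le-d-1$.
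Either the negation is implied and the new system is unsatisfiable, or the
median is a solution of the new system. The update takes $\cO(n\log n+m)$ time
and $\cO(n+m)$ space.

\begin{thebibliography}{99}

\bibitem{BHZ}
R.~Bagnara, P.~M. Hill, and E.~Zaffanella.
An improved tight closure algorithm for integer octagonal constraints.
In \emph{VMCAI}, 2008. arXiv:0705.4618.

\bibitem{CRK}
A.~Chawdhary, E.~Robbins, and A.~King.
Incrementally closing octagons.
\emph{Formal Methods in System Design}, 54, 2019. arXiv:1610.02952.

\bibitem{CM}
S.~Cotton and O.~Maler.
Fast and flexible difference constraint propagation for DPLL(T).
In \emph{SAT}, LNCS 4121, pages 170--183, 2006.

\bibitem{FT}
M.~L. Fredman and R.~E. Tarjan.
Fibonacci heaps and their uses in improved network optimization algorithms.
\emph{J. ACM}, 34:596--615, 1987.

\bibitem{FMN}
D.~Frigioni, A.~Marchetti-Spaccamela, and U.~Nanni.
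Fully dynamic shortest paths and negative cycle detection on digraphs with
arbitrary edge weights.
In \emph{ESA}, LNCS 1461, pages 320--331, 1998.

\bibitem{HMNT}
D.~S. Hochbaum, N.~Megiddo, J.~Naor, and A.~Tamir.
Tight bounds and 2-approximation algorithms for integer programs with two
variables per inequality.
\emph{Mathematical Programming}, 62:69--83, 1993.

\bibitem{JMSY}
J.~Jaffar, M.~J. Maher, P.~J. Stuckey, and R.~H.~C. Yap.
Beyond finite domains.
In \emph{Principles and Practice of Constraint Programming}, pages 86--94, 1994.

\bibitem{Jourdan}
J.-H. Jourdan.
Sparsity preserving algorithms for octagons.
arXiv:1612.00277, 2016.

\bibitem{KMYY}
K.~Kimura, K.~Makino, S.~Yamada, and R.~Yoshizumi.
UTVPI-representable integer point sets: discrete convexity, polymorphisms, and
pairwise closure.
arXiv:2608.24078, 2026.

\bibitem{LM}
S.~K. Lahiri and M.~Musuvathi.
An efficient decision procedure for UTVPI constraints.
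In \emph{FroCoS}, pages 168--183, 2005.

\bibitem{Mine}
A.~Min\'e.
The octagon abstract domain.
\emph{Higher-Order and Symbolic Computation}, 19:31--100, 2006.

\bibitem{Schrijver}
A.~Schrijver.
Disjoint homotopic paths and trees in a planar graph.
\emph{Discrete and Computational Geometry}, 6:527--574, 1991.

\bibitem{SS}
A.~Schutt and P.~J. Stuckey.
Incremental satisfiability and implication for UTVPI constraints.
arXiv preprint, September 2007 (the version discussed here).
Journal version: \emph{INFORMS Journal on Computing}, 22(4), 2010.

\end{thebibliography}

\end{document}
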